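\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand\fX{\mathfrak X}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\T{\top}
\newcommand\one{\mathbf 1}
\newcommand\tr{\mathrm{tr}}
\newcommand\dist{\mathrm{dist}}
\newcommand\eps{\varepsilon}

\title{Removal of design points for exact E-optimal designs\\ and the arithmetic of rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known tests discard design points that cannot support an optimal approximate design. For D-optimality, the discarded points are also useless for exact designs once the number $N$ of trials is large. We show that this fails for E-optimality, and we give an arithmetic condition that is necessary and sufficient for the removal to be eventually safe, whatever discardable points the design space contains. For almost every regression model, we determine precisely which points are needed for infinitely many $N$. We also prove that, for most $N$, the best exact design has efficiency $1-N^{-\sigma+o(1)}$ with $\sigma=2(s-1)/(s-2+r(r+1)/2)$. Here $s$ is the support size of the optimal approximate design and $r$ is the multiplicity of its smallest eigenvalue. Every rational number between the classical exponents $1$ and $2$ occurs, whereas the usual rounding methods attain only the exponent $1$ if $r\ge2$. For every model with algebraic data, the exponent is rational or infinite and depends on $N$ only through a finite chain of divisors.
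\end{abstract}

\section{Introduction}

We work in the standard framework of optimal experimental design (e.g., \citealp{puk}). The design space $\fX$ has $n$ points, and a trial at $x\in\fX$ contributes a nonnegative definite $m\times m$ matrix $H(x)$. For $w\in\R^{\fX}$, put
$$
M(w)=\sum_{x\in\fX}w(x)H(x).
$$
In linear regression with uncorrelated observations and regressors $f(x)\in\R^m$, we have $H(x)=f(x)f^\T(x)$. The set $\Xi$ of approximate designs consists of the probability vectors on $\fX$. An exact design of size $N$ is a vector $z$ of nonnegative integers with $\one^\T z=N$. We assume that $M(\xi)$ is nonsingular for some $\xi\in\Xi$.

An approximate or exact design is $E$-optimal if it maximizes the smallest eigenvalue $\lambda_1$ of $M$ in its class. We write
$$
\lambda^*=\max_{\xi\in\Xi}\lambda_1(M(\xi)),\qquad
L(\xi)=\lambda^*-\lambda_1(M(\xi)),\qquad
\ell_N=\min_z L(z/N),
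$$
where $z$ runs through the exact designs of size $N$. The loss $L$ is convex and Lipschitz, and the best exact design has efficiency $1-\ell_N/\lambda^*$.

Large design problems can be reduced by discarding points that support no optimal approximate design. Tests for this purpose were given by \citet{HP} for $D$-optimality, by \citet{Pronzato} for the differentiable criteria of Kiefer's class, and by \citet{HR18} for $E$-optimality. The last paper also discusses a rule based on the Elfving set, the convex hull of the vectors $\pm f(x)$. However, the experiment that is carried out is an exact design, and the integer problem is the one that most needs a reduction (see \citealp{HBP} for recent algorithms). \citet{HR25} proved that, for all large $N$, exact $D$-optimal designs use only the points that attain equality in the Equivalence theorem. Thus the tests for $D$-optimality are eventually safe for exact designs as well.

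Their proof depends on the rate of rounding. Rounding an optimal approximate design loses $O(N^{-1})$ in efficiency for any information function, and $O(N^{-2})$ for smooth criteria (\citealp{PR}; \citealp[Chapter 12]{puk}). A single trial at a discarded point costs an amount of order $N^{-1}$, so the second bound excludes such trials and the first does not. The $E$-criterion is not differentiable where $\lambda_1$ is a multiple eigenvalue. To our knowledge, $O(N^{-1})$ is then the best general rate available for a fixed model; the bound $O(\sqrt{m/N})$ of \citet{ALSW} is aimed at growing dimension.

In this paper, we determine both when the removal is safe and how fast $\ell_N$ decreases. The answers are arithmetic. Theorem~\ref{tSafe} gives a necessary and sufficient condition for safe removal in an arbitrary model. Theorem~\ref{tMain} treats almost every regression model: it identifies the points that are needed for infinitely many $N$, and it gives the exponent of $\ell_N$, which is in general a fraction. Theorem~\ref{tAlg} describes $\ell_N$ in every model with algebraic data, such as polynomial regression on a rational grid, without any regularity assumption. For instance, in the first-order model on a regular pentagon, $\ell_N$ has the exact order $N^{-4/3}$ whenever $5\nmid N$. This differs from integer linear programming, where the gap is eventually periodic and an integer optimum stays at a bounded distance from the continuous one \citep{Gomory,CGST}. All three theorems are asymptotic and concern a fixed finite design space.

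The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model and on a fixed $\eps>0$. A statement holds for \emph{most} $N$ if the exceptions have natural density zero.

\section{Necessary and sufficient condition for safe removal}

We start from the Equivalence theorem in the following form \citep[Theorem 7.21]{puk}.

\begin{lemma}\label{lET}
There is a nonnegative definite matrix $E$ with $\tr(E)=1$ such that $\delta(x):=\lambda^*-\tr(H(x)E)\ge0$ for all $x\in\fX$.
\end{lemma}

We call such an $E$ a \emph{certificate}. Since $\lambda_1(M)\le\tr(ME)$,
\begin{equation}\label{eSlack}
L(\xi)\ge\sum_{x\in\fX}\xi(x)\delta(x)\qquad\text{for all }\xi\in\Xi.
\end{equation}
A point $x$ is \emph{inactive} if $\delta(x)>0$ for some certificate. Inactive points support no $E$-optimal approximate design. Every point discarded by the test of \citet[Theorem 1]{HR18} is inactive, because their necessary condition is derived from $\delta(x)=0$ alone. Inequality \eqref{eSlack} immediately gives the counterpart of the augmentation condition of \citet{HR25}.

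\begin{corollary}\label{cAug}
Let $z^+$ be any exact design of size $N$. Every support point $x$ of an $E$-optimal exact design of size $N$ satisfies $\delta(x)\le N\ell_N\le NL(z^+/N)$.
\end{corollary}

We also need Khinchine's flatness theorem (see \citealp{KL}). The \emph{width} of a compact set in direction $q$ is the difference between the maximum and the minimum of $q^\T w$ on it.

\begin{lemma}\label{lFlat}
There is $K=K(n)$ with the following property. Let $\mathcal A\subseteq\R^n$ be a rational affine subspace that contains an integer point. If a nonempty compact convex subset of $\mathcal A$ contains no integer point, then its width is at most $K$ in some direction $q\in\Z^n$ such that $q^\T w$ is not constant on $\mathcal A$.
\end{lemma}

Call an integer vector $q\in\Z^{\fX}$ \emph{rigid} if there is a number $\theta(q)$ such that
$$
|q^\T\xi-\theta(q)|\lesssim L(\xi)\qquad\text{for }\xi\in\Xi.
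$$
Thus $q^\T\xi=\theta(q)$ for all optimal $\xi$, and a departure from this value is penalized to the first order. An \emph{extension} of the model is obtained by adding finitely many points, possibly none, whose matrices have rank one and which are inactive in the enlarged model. An extension changes neither $\lambda^*$ nor the optimal approximate designs.

\begin{theorem}\label{tSafe}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\theta(q)$ is an integer for every rigid $q$.
\item[(b)] $N\ell_N\to0$.
\item[(c)] In every extension, the $E$-optimal exact designs of all sufficiently large sizes avoid all inactive points.
\end{enumerate}
If they fail, there is an extension such that, for at least one of any two consecutive large sizes, every $E$-optimal exact design uses an added point.
\end{theorem}

\begin{proof}
Fix an optimal $\xi^*\in\Xi$.

(a)$\Rightarrow$(b). The rigid vectors form a subgroup of $\Z^{\fX}$ that contains $\one$, and that contains $q$ whenever it contains a nonzero multiple of $q$. Hence a matrix $Q$ whose rows are a basis of this subgroup maps $\Z^{\fX}$ onto the integer vectors. By (a), $Q\xi^*$ is an integer vector. Therefore, for $\mathcal A=\{w:Qw=Q\xi^*\}$, the space $N\mathcal A$ contains an integer point for every $N$. Put $P=\Xi\cap\mathcal A$ and $P_t=\{\xi\in P:L(\xi)\le t\}$.

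Suppose that $N\ell_N>\eta>0$ for infinitely many $N$. We claim that some integer vector $q$, not constant on $\mathcal A$, satisfies
\begin{equation}\label{eRigidP}
|q^\T(\xi-\xi^*)|\lesssim L(\xi)\qquad\text{for }\xi\in P.
\end{equation}
If $\dim P<\dim\mathcal A$, take $q$ constant on the rational polytope $P$. Otherwise, apply Lemma~\ref{lFlat} to $NP_{\eta/N}$, which has no integer point. It gives $q_N$, not constant on $\mathcal A$, in whose direction $P_{\eta/N}$ has width at most $K/N$. By convexity,
\begin{equation}\label{eShrink}
\xi^*+\frac{\eta}{Nt}(\xi-\xi^*)\in P_{\eta/N}\qquad\text{if }\xi\in P_t\text{ and }t\ge\eta/N.
\end{equation}
For $t=\lambda^*$, this shows that the widths of $P$ in the directions $q_N$ are bounded. Since $P$ is full-dimensional in $\mathcal A$, infinitely many $q_N$ agree with one vector $q$ on $\mathcal A-\xi^*$. Then \eqref{eShrink} gives $|q^\T(\xi-\xi^*)|\le Kt/\eta$ for all $t>0$ and $\xi\in P_t$, which proves \eqref{eRigidP}.

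Now let $\xi\in\Xi$ be arbitrary. The rows of $Q$ are rigid, so $|Q(\xi-\xi^*)|\lesssim L(\xi)$. By \citet{Hoffman}, the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Hence some $\xi'\in P$ satisfies $|\xi-\xi'|\lesssim L(\xi)$, and $L(\xi')\lesssim L(\xi)$ because $L$ is Lipschitz. So \eqref{eRigidP} extends to $\Xi$. Then $q$ is rigid, hence constant on $\mathcal A$, a contradiction.

(b)$\Rightarrow$(c). An extension does not increase $\ell_N$, so Corollary~\ref{cAug} applies.

(c)$\Rightarrow$(a). Let $q$ be rigid with $\theta=\theta(q)\notin\Z$. As $q^\T z$ is an integer for every exact design, $N\ell_N\gtrsim\dist(N\theta,\Z)$. Hence there is $c>0$ such that $N\ell_N\ge c$ for at least one of any two consecutive $N$. It suffices to construct an extension with an exact design of loss less than $c/N$ for every $N\ge m$.

Put $z'=\lfloor(N-m)\xi^*\rfloor$ and $\rho=N\xi^*-z'\ge0$. Then $j=\one^\T\rho$ is an integer between $m$ and $m+n$. Since $\rho$ is supported by the support of $\xi^*$, a fixed certificate $E$ satisfies $\tr(M(\rho)E)=j\lambda^*$. Write $M(\rho)=FF^\T$, where $F$ has $j$ columns. Every symmetric matrix is orthogonally similar to one with a constant diagonal, so we may assume that the diagonal entries of $F^\T EF$ all equal $\lambda^*$.

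For each $j$, take a finite $\eta$-net of the bounded set of vectors $\rho$ that occur. For each element of the nets, add the columns of $\sqrt{1-\eta}\,F$ as new regressors. Then $E$ remains a certificate, and $\delta=\eta\lambda^*>0$ at the new points. For every $N\ge m$, the design $z'$ augmented by the appropriate $j$ new points has the information matrix $NM(\xi^*)+O(\eta)$. Its loss is $O(\eta/N)$, which is less than $c/N$ for small $\eta$.
\end{proof}

If $\lambda^*$ is a simple eigenvalue for some optimal design, then $L$ is smooth near that design, $\ell_N=O(N^{-2})$, and (a)--(c) hold. The next section shows that they also hold in many nonsmooth problems.

\section{Support points and efficiency in almost every model}

In this section, $H(x)=f(x)f^\T(x)$ and $n\ge m\ge2$. We need a result on Diophantine approximation on a manifold. The general theory is due to \citet{KM}, but the case at hand has a direct proof.

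\begin{lemma}\label{lMetric}
Let $r\ge2$, $a=r(r+1)/2-1$ and $s=a+b+1$ with $b\ge0$. For almost all unit vectors $g_1,\dots,g_s\in\R^r$ and every $\eps>0$,
$$
\Big|\sum_{i=1}^s v_ig_ig_i^\T\Big|\gtrsim|v|^{-b/a-\eps}
\qquad\text{for all nonzero }v\in\Z^s\text{ with }\one^\T v=0.
$$
\end{lemma}

\begin{proof}
Denote the sum by $\Gamma(v)$. The matrices $gg^\T$ span the symmetric matrices. The matrices $g\tau^\T+\tau g^\T$ with $\tau\perp g$ span the $a$-dimensional space of traceless symmetric matrices. By analyticity, the following holds on an open set of full measure: for each set $J$ of $a$ indices, the matrices $g_ig_i^\T$, $i\in J$, are independent, and so are $g_i\tau_i^\T+\tau_ig_i^\T$, $i\in J$, for suitable $\tau_i\perp g_i$. It suffices to work in a small neighbourhood of a point of this set.

If $v$ has fewer than $a$ nonzero entries, then $|\Gamma(v)|\gtrsim1$. Otherwise, choose $J$ with $v_i\ne0$ for $i\in J$. For $i\in J$, take local coordinates on the $i$th sphere whose first coordinate $y_i$ has the direction $\tau_i$, and fix all other coordinates. On a small box, the Jacobian of the map $(v_iy_i)_{i\in J}\mapsto\Gamma(v)$ is close to a fixed injective matrix, uniformly in $v$. The map is therefore uniformly bi-Lipschitz, and the set where $|\Gamma(v)|\le\eta$ has measure $\lesssim\eta^a\prod_{i\in J}|v_i|^{-1}$.

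The vector $v$ is determined by its entries in $J$ and by $b$ further entries. For $\eta=R^{-b/a-\eps}$, the sum of these measures over $|v|\le R$ is thus $\lesssim R^{-a\eps}(\log R)^a$. This is summable over $R=2,4,8,\dots$, so the Borel--Cantelli lemma gives the bound for all but finitely many $v$. The same estimate shows that, almost everywhere, no $\Gamma(v)$ vanishes.
\end{proof}

Suppose that the optimal approximate design $\xi^*$ is unique. Let $S$ be its support, let $s=|S|$, and let $r$ be the multiplicity of the eigenvalue $\lambda^*$ of $M(\xi^*)$. Let the columns of $U$ be an orthonormal basis of the corresponding eigenspace. For bounded symmetric $\Delta$ and $\nu\to\infty$, the first-order perturbation formula for eigenvalues reads
\begin{equation}\label{ePert}
\lambda_1(\nu M(\xi^*)+\Delta)=\nu\lambda^*+\lambda_1(U^\T\Delta U)+O(1/\nu).
\end{equation}
A point $x\notin S$ is called \emph{exchangeable} if some $d\in\Z^{\fX}$ satisfies
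\begin{equation}\label{eExch}
\one^\T d=0,\quad d(x)=-1,\quad d(y)\ge0\ \text{ for }y\notin S\cup\{x\},\quad U^\T M(d)U\succ0.
\end{equation}
This is an integer counterpart of the rule based on the Elfving set. On the eigenspace, one trial at $x$ is dominated by an integer combination of other trials whose coefficients sum to one. We can now state our main theorem.

\begin{theorem}\label{tMain}
For Lebesgue-almost all $(f(x))_{x\in\fX}\in\R^{mn}$, the design $\xi^*$ is unique, all points outside $S$ are inactive, and $s\ge k:=r(r+1)/2$. Moreover, with
$$
\sigma=\frac{2(s-1)}{s+k-2},
$$
the following statements hold for every $\eps>0$.
\begin{enumerate}
\item[(i)] $\ell_N\le N^{-\sigma+\eps}$ for all large $N$, and $\ell_N\ge N^{-\sigma-\eps}$ for most $N$.
\item[(ii)] If $r\ge2$ and $z_N$ are exact designs of sizes $N$ with $|z_N-N\xi^*|$ bounded, then $L(z_N/N)\ge N^{-1-\eps}$ for most $N$.
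\item[(iii)] An exchangeable point supports no $E$-optimal exact design of a sufficiently large size. Any other point $x\notin S$ supports every $E$-optimal exact design of size $N$, for a set of $N$ of positive lower density. If $s>k$, all points outside $S$ are exchangeable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a parametrization of the models.} Generic semidefinite programs are nondegenerate \citep{AHO}. We need arithmetic properties as well, and we need them within the class of rank-one problems. We obtain them by parametrizing a model by its solution.

Let $\xi$ be any optimal design and let $E$ be any certificate. For the moment, $S$ is the support of $\xi$ and $r$ is the rank of $E$. Write $E=\lambda^*UBU^\T$, where $B\succ0$ is $r\times r$ and $(U,V)$ is an orthogonal matrix. From $M(\xi)\succeq\lambda^*I$ and $\tr(M(\xi)E)\le\lambda^*$ we get $M(\xi)U=\lambda^*U$. Put
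$$
w=\xi/\lambda^*,\qquad g_x=B^{1/2}U^\T f(x),\qquad h_x=V^\T f(x).
$$
Then $\delta(x)=\lambda^*(1-|g_x|^2)$, so $|g_x|=1$ on $S$, and
\begin{equation}\label{eParam}
\sum_{x\in S}w(x)g_xg_x^\T=B,\quad
\sum_{x\in S}w(x)g_xh_x^\T=0,\quad
f(x)=UB^{-1/2}g_x+Vh_x.
\end{equation}
Cover the Grassmannian by finitely many charts on which $(U,V)$ is chosen as a smooth function of the range of $U$. By \eqref{eParam}, the model is a smooth function of the following parameters:
\begin{itemize}
\item the range of $U$, of dimension $r(m-r)$;
\item unit vectors $g_x$, $x\in S$, spanning $\R^r$, and positive weights $w(x)$, $x\in S$, of total dimension $sr$;
\item vectors $h_x$, $x\in S$, satisfying the second equation in \eqref{eParam}, of dimension $(s-r)(m-r)$;
\item vectors $(g_x,h_x)$, $x\notin S$, of dimension $(n-s)m$.
\end{itemize}
The parameters form a manifold of dimension exactly $mn$, so its null sets are mapped to null sets of models. There are finitely many choices of $S$, $r$ and the chart. Hence, for almost every model, \emph{all} pairs $(\xi,E)$ avoid any prescribed null sets of parameters.

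The vectors $\sqrt{w(x)}\,U^\T f(x)$, $x\in S$, form a matrix with $r$ orthonormal rows, and such matrices form a manifold of dimension $sr-k$. Using them in place of the $g_x$, $x\in S$, and using $f(x)$ itself for $x\notin S$, we get a parametrization of dimension $mn+s-k$. Thus $s\ge k$ almost everywhere. Put $a=k-1$, $b=s-k$, and
$$
\Gamma(u)=\sum_{x\in\fX}u(x)g_xg_x^\T=B^{1/2}U^\T M(u)UB^{1/2}.
$$
Then $\sigma=2(a+b)/(2a+b)$. Let $\mathcal U$ be the space of vectors supported by $S$ with sum zero; its dimension is $a+b=s-1\ge1$. The following properties hold outside a null set of parameters.
\begin{enumerate}
\item[(G1)] The matrices $g_xg_x^\T$, $x\in S$, span the symmetric matrices, so $\Gamma$ maps $\mathcal U$ onto the traceless ones. If $r\ge2$, the conclusion of Lemma~\ref{lMetric} holds.
\item[(G2)] The matrix $\sum_{x\in S}w(x)h_xh_x^\T-I$ is nonsingular.
\item[(G3)] $|g_x|\ne1$ for $x\notin S$, and the weights $w(x)$, $x\in S$, are linearly independent over the rationals.
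\item[(G4)] If $x\notin S$, $d\in\Z^{\fX}$, $d(x)=-1$ and $\Gamma(d)\succeq0$, then $\Gamma(d)\succ0$.
\item[(G5)] Let $\alpha,\beta$ be rational with $a\alpha>b\beta$. For most $N$, no exact design $z$ of size $N$ on $S$ satisfies both $|\Gamma(z-N\xi)|\le N^{-\alpha}$ and $|z-N\xi|\le N^{\beta}$.
\end{enumerate}
This is clear for (G1) and (G3). The determinant in (G2) is a polynomial in the $h_x$ that does not vanish at the origin. For (G4), write $\Gamma(d)=Y-g_xg_x^\T$, where $Y$ does not involve $g_x$. A failure requires either that $Y$ is singular and $g_x$ lies in its range, or that $g_x^\T Y^{-1}g_x=1$. Both are null conditions on $g_x$.

For (G5), fix the $g_x$ and let $\xi=w/\one^\T w$ vary in the simplex on $S$. Each of the $O(N^{s-1})$ designs $z$ satisfies the two inequalities for a set of $\xi$ of volume $\lesssim N^{-(s-1)-a\alpha+b\beta}$. So the sum of $1/N$ over the exceptional $N$ has a finite integral with respect to $\xi$. It is finite almost everywhere, which forces density zero.

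\emph{Step 2: the shape of the loss.} By (G2), $\lambda^*$ has multiplicity exactly $r$ for every optimal design. Take an optimal $\xi^*$ with a minimal support $S$. By (G3), all points outside $S$ are inactive.

The map $u\mapsto M(u)U$ is injective on $\mathcal U$. Otherwise, we could move from $\xi^*$ along an element of its kernel, preserving optimality, until a weight vanished or the multiplicity increased. Both are impossible.

Let $u\in\mathcal U$ be small and write $L=L(\xi^*+u)$. In the basis $(U,V)$, the matrix $M(\xi^*+u)-\lambda^*I$ has the blocks $A=U^\T M(u)U$, $C=V^\T M(u)U$ and $D$, where $D$ is close to a fixed positive definite matrix. (If $r=m$, there are no $C$ and $D$.) Its smallest eigenvalue is $-L$. Hence the Schur complement
$$
Y=A+LI-W,\qquad W=C^\T(D+LI)^{-1}C,
$$
is nonnegative definite and singular. Singularity gives $L\lesssim|A|+|C|^2$. On the other hand, $\tr(BA)=\one^\T u=0$, so $\tr(BY)+\tr(BW)=L\,\tr(B)$. Thus $|Y|$, $|W|$ and $|A|$ are $\lesssim L$. Since $|W|\asymp|C|^2$, we obtain
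\begin{equation}\label{eShape}
L(\xi^*+u)\asymp|A|+|C|^2\asymp|\Gamma(u)|+|u|^2,
\end{equation}
where the last step uses injectivity. By convexity, \eqref{eShape} holds for all designs $\xi^*+u$ on $S$. Together with \eqref{eSlack}, it shows that $\xi^*$ is unique.

\emph{Step 3: proof of (i) and (ii).} For $t\to0$, equip $\mathcal U$ with the norm
\begin{equation}\label{eNorm}
\|u\|_t=t^{-1}|\Gamma(u)|+t^{-1/2}|u|.
\end{equation}
Its unit ball has volume $\asymp t^{a+b/2}=t^{(s-1)/\sigma}$. All nonzero integer vectors $v\in\mathcal U$ satisfy $\|v\|_t\ge t^{-1/\sigma+o(1)}$. Indeed, if $|v|\ge t^{-a/(2a+2b)}$, use the second term of \eqref{eNorm}. Otherwise $a>0$, and Lemma~\ref{lMetric} applies to the first term.

By Minkowski's second theorem, the product of the $s-1$ successive minima of the lattice $\mathcal U\cap\Z^{\fX}$ is $\asymp t^{-(s-1)/\sigma}$. Hence all of them are $t^{-1/\sigma+o(1)}$, and
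\begin{equation}\label{eCover}
\sup_{u\in\mathcal U}\ \min_{v\in\mathcal U\cap\Z^{\fX}}\|u-v\|_t\le t^{-1/\sigma+o(1)}.
\end{equation}
We may assume that $\eps<1$; take $t=N^{-\sigma+\eps/2}$. For large $N$, \eqref{eCover} gives an integer vector $z$ on $S$ with $\one^\T z=N$ and $\|z-N\xi^*\|_t\le N$. Then $z/N\to\xi^*$, so $z\ge0$, and $L(z/N)\lesssim t$ by \eqref{eShape}. This proves the upper bound in (i).

By \eqref{eSlack}, an exact design with loss below $N^{-1-\eps}$ is supported by $S$ if $N$ is large. If its loss is below $N^{-\sigma-\eps}$, then by \eqref{eShape} it satisfies the inequalities in (G5) with $\alpha=\sigma-1+\eps/2$ and $\beta=1-\sigma/2-\eps/4$, where we may take $\eps$ rational. As $a(\sigma-1)=b(1-\sigma/2)$, we have $a\alpha>b\beta$, and the lower bound in (i) follows. For (ii), use (G5) with $\alpha=\eps/2$ and a sufficiently small $\beta>0$.

\emph{Step 4: proof of (iii).} Let $d$ satisfy \eqref{eExch}, and suppose that there are optimal exact designs $z$ with $z(x)\ge1$ and $N\to\infty$. Then $z/N\to\xi^*$, so $z+d$ is an exact design for large $N$. A unit eigenvector $e$ for $\lambda_1(M(z+d))$ approaches the range of $U$, so eventually $e^\T M(d)e>0$. This gives the contradiction
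$$
\lambda_1(M(z+d))=e^\T M(z)e+e^\T M(d)e>\lambda_1(M(z)).
$$

If $s>k$, then $\sigma>1$, and \eqref{eCover} shows that $\Gamma(\mathcal U\cap\Z^{\fX})$ is dense in the traceless symmetric matrices. Let $d$ move one trial from $x\notin S$ to a point of $S$. After adding a suitable integer vector of $\mathcal U$ to $d$, the matrix $\Gamma(d)$ is arbitrarily close to $(1-|g_x|^2)I/r\succ0$. Hence $x$ is exchangeable.

Finally, let $s=k$ and let $x\notin S$ not be exchangeable. Now $\Gamma$ is a bijection from $\R^S$ to the symmetric matrices. Choose $c\in\R^S$ with $\Gamma(c)=g_xg_x^\T$, so that $\one^\T c=|g_x|^2$, and put $\nu=N-1+|g_x|^2$. Fix $\eta\in(0,1)$. By (G3) and the Kronecker--Weyl equidistribution theorem, for a set of $N$ of positive density there is $z'\in\Z^S$ with
$$
\one^\T z'=N-1,\qquad|z'+c-\nu\xi^*|\le\eta.
$$
Let $N$ be large, and let $z^\circ$ be the exact design consisting of $z'$ and one trial at $x$. Then $U^\T M(z^\circ)U=\nu\lambda^*I+O(\eta)$, and $\lambda_1(M(z^\circ))=\nu\lambda^*+O(\eta)$ by \eqref{ePert}.

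Suppose that some optimal design $z$ of size $N$ has $z(x)=0$. Then $d=z-z^\circ$ satisfies the first three conditions in \eqref{eExch}. Since $U^\T M(z)U\succeq\lambda_1(M(z^\circ))I$, we have $\Gamma(d)\succeq-O(\eta)I$. Moreover,
$$
\tr\,\Gamma(d)=1-|g_x|^2-\sum_{y\notin S\cup\{x\}}d(y)(1-|g_y|^2).
$$
These two facts bound the entries of $d$ outside $S$ and the matrix $\Gamma(d)$, and hence also the entries of $d$ on $S$. So $d$ belongs to a finite set that depends on neither $N$ nor $\eta$. If $\eta$ is small enough, it follows that $\Gamma(d)\succeq0$, and $\Gamma(d)\succ0$ by (G4). Then $x$ is exchangeable, a contradiction.
\end{proof}

Part (ii) covers efficient rounding and the other usual apportionment methods. If $r\ge2$ and $s>k$, they miss the optimal rate by a power of $N$. The proof suggests a replacement: find an integer vector on $S$ with sum $N$ that is close to $N\xi^*$ in the norm \eqref{eNorm}. This is a closest vector problem in dimension $s-1$, and a solution within a factor depending on $s$ is enough, so the algorithm of \citet{Babai} can be used. With the resulting design as $z^+$, Corollary~\ref{cAug} removes every point outside $S$ for all large $N$.

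All cases of Theorem~\ref{tMain} occur.

\begin{lemma}
Every rational $\sigma\in[1,2]$ occurs, for suitable $m$ and $n$, on a set of models of positive measure. So does a point outside $S$ that is not exchangeable.
\end{lemma}

\begin{proof}
Given $r\ge1$ and $s\ge\max(2,k)$, take $m=n=s$. In one chart, consider the parameters of Step 1 for which the $g_xg_x^\T$ span the symmetric matrices and $\sum w(x)h_xh_x^\T\succ I$. They form an open set, which is nonempty because $m-r=s-r$. In the model \eqref{eParam}, the design $w/\one^\T w$ is optimal, with multiplicity $r$ and the certificate $UBU^\T/\tr(B)$. The vectors $f(x)$ are independent and $U^\T f(x)\ne0$, so $u\mapsto M(u)U$ is injective, and the optimal design is unique by \eqref{eShape}. The model thus determines $w$ and $U$. It determines $B$ through the equations $|g_x|=1$, and then all the parameters. By invariance of domain, these models form an open set.

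We have $\sigma=1+b/(2a+b)$, where $b\ge0$ is arbitrary and $a=(r-1)(r+2)/2$ can be a positive multiple of any given integer. This gives all rationals in $[1,2)$, and $r=1$ gives $\sigma=2$.

For the second claim, take $r=2$ and $s=3$, view the $g_x$ as complex numbers, and require the triangle with vertices $\zeta_x=g_x^2$ to be acute. Add a fourth point $y$ with $|g_y|<1$. If $y$ were exchangeable, some integers $d(x)$, $x\in S$, with sum one would satisfy $\sum d(x)g_xg_x^\T\succ0$, that is, $|\sum d(x)\zeta_x|<1$. But
$$
1-\Big|\sum_{x\in S}d(x)\zeta_x\Big|^2=\sum_{x\in S}\kappa_x\,d(x)(1-d(x))\le0,
$$
where $\kappa_x>0$ is the inner product of the two edges leaving $\zeta_x$.
\end{proof}

\section{Efficiency in models with algebraic data}

Models on regular grids may belong to the null set excluded in Theorem~\ref{tMain}. Their optimal designs need not be unique, and \eqref{eShape} may fail. For them, we replace Lemma~\ref{lMetric} by the parametric form of Schmidt's subspace theorem (\citealp{FW}; in this formulation, \citealp[Theorem 3 and Section 1.5]{BS}).

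\begin{lemma}\label{lSub}
Let $c_1,\dots,c_e$ be independent linear forms on $\R^e$ with real algebraic coefficients, and let $\alpha_1,\dots,\alpha_e\in\R$. There exist a number $\mu$, equal to the mean of some of the $\alpha_i$, and a rational subspace $\mathcal W\ne0$ with the following property. As $t\to0$, the first $\dim\mathcal W$ successive minima of $\Z^e$ in the norm $\max_it^{\alpha_i}|c_i(q)|$ are $t^{\mu+o(1)}$, and they are attained in $\mathcal W$.
\end{lemma}

To apply it, we show that the sets of nearly optimal designs resemble boxes with fixed algebraic axes. For smooth convex functions of finite type, a description of this kind was given by \citet{Schulz}. Below, ``semialgebraic'' means definable by polynomial inequalities with real algebraic coefficients. We use the standard facts on quantifier elimination, semialgebraic choice and Puiseux expansions (see \citealp{BCR}).

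\begin{lemma}\label{lBox}
Let $\|q\|_t$, $0<t\le1$, be norms on $\R^e$ that are semialgebraic in $(q,t)$, nondecreasing in $t$, and satisfy $\|q\|_{2t}\le3\|q\|_t$. Then, uniformly in $q$ and $t$,
$$
\|q\|_t\asymp\max_it^{\alpha_i}|c_i(q)|
$$
for some rational $\alpha_i\ge0$ and independent linear forms $c_i$ with algebraic coefficients.
\end{lemma}

\begin{proof}
For each $q\ne0$, there is a rational $\alpha(q)\ge0$ such that $\|q\|_t$ has the order $t^{\alpha(q)}$. The sets $\{q:\|q\|_t=O(t^\alpha)\}$, with $\alpha$ rational, are nested semialgebraic linear subspaces. So there are finitely many of them, and some basis $q_1,\dots,q_e$ with algebraic coordinates contains a basis of each. Let $c_i$ be the coordinates in this basis and put $\alpha_i=\alpha(q_i)$. The upper bound follows from the triangle inequality.

If the lower bound fails, there is a semialgebraic curve $q(t)$ with
$$
\max_it^{\alpha_i}|c_i(q(t))|=1,\qquad\|q(t)\|_t\to0\quad\text{as }t\to0.
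$$
Its Puiseux expansion gives $q(t)=\sum_\beta t^\beta v_\beta+o(1)$, where the sum is finite and all $\beta\le0$. For each fixed integer $j\ge0$, we have $\|q(2^{-j}t)\|_t\le3^j\|q(2^{-j}t)\|_{2^{-j}t}\to0$, so
$$
\Big\|\sum_\beta2^{-j\beta}t^\beta v_\beta\Big\|_t\to0.
$$
Inverting a Vandermonde matrix, we get $t^\beta\|v_\beta\|_t\to0$ for each $\beta$. Hence $c_i(v_\beta)=0$ whenever $\alpha_i+\beta\le0$. Thus $t^{\alpha_i}c_i(q(t))\to0$ for all $i$, a contradiction.
\end{proof}

\begin{theorem}\label{tAlg}
Let the entries of all $H(x)$ be algebraic numbers. Then there are positive integers $1=p_0\mid p_1\mid\dots\mid p_J$ and exponents $\sigma_0,\dots,\sigma_J\ge1$, each rational or infinite, such that the following holds with $\sigma(N)=\max\{\sigma_j:p_j\mid N\}$ and the convention $N^{-\infty}=0$. For every $\eps>0$,
$$
\ell_N\le N^{-\sigma(N)+\eps}\ \text{ for all large }N,\qquad
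\ell_N\ge N^{-\sigma(N)-\eps}\ \text{ for most }N.
$$
\end{theorem}

\begin{proof}
For a rational polytope $P\subseteq\Xi$, let $\ell_N(P)$ be the minimum of $L(z/N)$ over the integer points $z\in NP$, or $\infty$ if there are none. Suppose that $P$ contains an optimal design $\xi^*$. Let $\mathcal V$ be its linear span, and let $p(P)$ be the least positive value of $\one^\T z$ on $\mathcal V\cap\Z^{\fX}$. We prove the assertion for $\ell_N(P)$, with $p_0=p(P)$ and for the multiples $N$ of $p_0$, by induction on $\dim P$. The theorem is the case $P=\Xi$. If $\dim P=0$, take $J=0$ and $\sigma_0=\infty$.

Let $\dim P>0$ and $P_t=\{\xi\in P:L(\xi)\le t\}$. Let $\Lambda$ be the lattice of restrictions of integer linear forms to $\mathcal V$. For a linear form $q$ on $\mathcal V$, let $\|q\|_t$ be the maximum of $|q|$ on $P_t$, and let $\omega_t(q)$ be the width of $P_t$ in direction $q$. The first is a norm on $\mathcal V^*$, and the second is a norm on $\mathcal V^*/\R\one$. Both satisfy the assumptions of Lemma~\ref{lBox}, because $(\xi+\xi^*)/2\in P_t$ for $\xi\in P_{2t}$.

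Apply Lemmas~\ref{lSub} and~\ref{lBox} to both norms. They give rational numbers $\mu,\mu'\ge0$ such that
$$
\min_{q\in\Lambda\setminus\R\one}\omega_t(q)=t^{\mu+o(1)},\qquad
\min_{q\in\Lambda\setminus\{0\}}\|q\|_t=t^{\mu'+o(1)}.
$$
They also give a fixed rational subspace $0\ne\mathcal W\subseteq\mathcal V^*$ which, for each small $t$, is spanned by elements of $\Lambda$ with $\|q\|_t=t^{\mu'+o(1)}$. Convexity gives $\omega_t\ge t\omega_1$, so $\mu\le1$. Put $\sigma_0=1/\mu$.

By Lemma~\ref{lFlat}, $\ell_N(P)\le t$ whenever $p_0\mid N$ and $N\min\omega_t(q)>K$. If $\mu=0$, then all exponents $\alpha_i$ of $\omega_t$ vanish, because $\mu$ is at least their mean by Minkowski's first theorem. In this case $\min\omega_t(q)$ is bounded away from zero, so $\ell_N(P)=0$ for all large multiples of $p_0$, and we are done. If $\mu>0$, we get $\ell_N(P)\le N^{-\sigma_0+\eps}$ for all large multiples of $p_0$. We then distinguish two cases.

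\emph{Case 1: $\mu'\ge\mu$.} Let $P'$ be the part of $P$ annihilated by $\mathcal W$. It is a rational polytope of smaller dimension, possibly empty. Put $t=N^{-\sigma_0-\eps}$ and let $z\in NP_t$ be an integer point. For large $N$, each of the forms $q$ spanning $\mathcal W$ satisfies $|q(z)|\le Nt^{\mu'+o(1)}<1$. Hence $q(z)=0$ and $z\in NP'$. Thus, for large $N$,
$$
\min\{N^{-\sigma_0-\eps},\ell_N(P')\}\le\ell_N(P)\le\ell_N(P').
$$
If $P'$ contains no optimal design, then $\ell_N(P')$ is bounded away from zero, and we take $J=0$. Otherwise $p(P)\mid p(P')$, and $\ell_N(P')=\infty$ unless $p(P')\mid N$. We then append the divisors and exponents of $P'$ to $(p_0,\sigma_0)$.

\emph{Case 2: $\mu'<\mu$.} We show that $J=0$ works. It suffices to prove that $\ell_N(P)>N^{-\tau}$ for most $N$, whenever $\tau\mu'<1<\tau\mu$. Choose $\eta>0$ with $\tau\mu'<1-\eta$ and $\tau\mu>1+\eta$. For large $T$, put $t=T^{-\tau}$ and take $q\in\Lambda\setminus\R\one$ with $\omega_t(q)\le T^{-1-\eta}$.

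By Dirichlet's theorem, there are integers $i$ and $1\le j\le T^{\eta/2}$ such that $q'=jq-i\one$ satisfies $\gamma:=|q'(\xi^*)|\le T^{-\eta/2}$. The form $q'\in\Lambda$ is nonzero and $\omega_t(q')\le T^{-1-\eta/2}$. Therefore
$$
T^{-1+\eta}\le\|q'\|_t\le\gamma+T^{-1-\eta/2},
$$
which gives $\gamma\ge1/T$. Now let $T\le N\le2T$ and $\ell_N(P)\le N^{-\tau}$. Then $NP_t$ contains an integer point, at which $q'$ is an integer, so $\dist(N\gamma,\Z)\le2T^{-\eta/2}$. The number of such $N$ is at most
$$
(\gamma T+2)\big(4T^{-\eta/2}/\gamma+1\big)\lesssim T^{1-\eta/2}.
$$
Summing over dyadic values of $T$ completes the proof.
\end{proof}

If $\sigma(1)>1$, the equivalent statements of Theorem~\ref{tSafe} hold. The proof of Theorem~\ref{tAlg} uses only that $L$ is continuous, convex and semialgebraic, with minimum zero. It therefore also covers other nonsmooth criteria, such as the sum of the $j$ smallest eigenvalues. Because it relies on the subspace theorem, it does not say how large $N$ must be.

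\section{Examples}

The first example shows that a very weak point can be indispensable for arbitrarily large experiments.

\begin{example}
Let $m=2$, with the four regressors $(5,0)^\T$, $(3,4)^\T$, $(3,-4)^\T$ and $(0,1)^\T$. The design $\xi^*=(14,25,25,0)/64$ is optimal, with $\lambda^*=25/2$ and $E=I/2$. The fourth regressor is an interior point of the Elfving set. The test of \citet{HR18}, with their parameter $y=0$, discards it as soon as the design used in the test has $\lambda_1>1$.

Viewing the regressors as complex numbers, we have
$$
2\lambda_1(M(z))=\sum_xz(x)|f(x)|^2-\Big|\sum_xz(x)f(x)^2\Big|.
$$
Let $N=42+64j$ and $z(4)=0$. The second sum is then
$$
25N-32(z(2)+z(3))+24\,\mathrm i\,(z(2)-z(3)),
$$
and $25N\equiv26\pmod{64}$. Its modulus is at least $26$ if $z(2)+z(3)$ is even, and at least $\sqrt{6^2+24^2}$ otherwise. So $2\lambda_1(M(z))<25N-24$. However, the design $(9,16,16,1)+j(14,25,25,0)$ has the information matrix $(513+800j)I$, for which $2\lambda_1=25N-24$. Hence the discarded point supports every $E$-optimal exact design of size $N\equiv42\pmod{64}$.
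\end{example}

Inactive points are also needed in standard response surface models.

\begin{example}
Take $f(x_1,x_2)=(1,x_1,x_2,x_1^2,x_2^2)^\T$ on the $161\times161$ grid in $[-1,1]^2$. This is the model of \citet[Example 1]{HR18} without the linear constraint. The polynomials $\varphi=x_1^2+x_2^2-1$ and $\psi=x_1^2-x_2^2$ have orthogonal coefficient vectors $c_1$ and $c_2$, with squared lengths $3$ and $2$. For $E=(c_1c_1^\T+c_2c_2^\T)/5$, we have $f^\T Ef=(\varphi^2+\psi^2)/5\le1/5$, with equality only on $\{-1,0,1\}^2$.

Let $\xi^*$ be the symmetric design with mass $2/5$ at the centre, $2/5$ on the midpoints of the edges, and $1/5$ on the corners. Its smallest eigenvalue is $1/5$, with the eigenspace spanned by $c_1$ and $c_2$. Thus $\xi^*$ is optimal, and all points outside $\{-1,0,1\}^2$ are inactive.

Let $N=5j+1$. For an exact design on $\{-1,0,1\}^2$, the sums $\sum z\varphi^2$ and $\sum z\psi^2$ are integers that add up to $N$. Hence
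$$
\lambda_1(M(z))\le\min\Big\{\tfrac13\sum z\varphi^2,\ \tfrac12\sum z\psi^2\Big\}\le j.
$$
Now put $2j-1$ trials at the centre, $2j$ on the midpoints and $j$ on the corners, as evenly as possible, and one trial at each of $(1/2,0)$ and $(0,1/2)$. Then $\sum z\varphi^2=3j+1/8$, $\sum z\psi^2=2j+1/8$ and $\sum z\varphi\psi=0$. By \eqref{ePert}, $\lambda_1=j+1/24+O(1/N)$. So, for all large $N\equiv1\pmod5$, every $E$-optimal exact design uses an inactive point.
\end{example}

In the last example, the exponent is a fraction and no factor $N^\eps$ is needed.

\begin{example}
Let $p\ge5$ be a prime and consider the first-order model on a regular $p$-gon,
$$
f(x)=\big(1,\cos(2\pi x/p),\sin(2\pi x/p)\big)^\T,\qquad x=0,\dots,p-1.
$$
The uniform design is optimal, with $\lambda^*=1/2$, so $\ell_N=0$ if $p\mid N$. We show that
$$
\ell_N\asymp N^{-(p-1)/3}\qquad\text{if }p\nmid N.
$$
Put $\hat w_j=\sum_xw(x)e^{2\pi\mathrm ijx/p}$. The Schur complement argument for \eqref{eShape} gives $L(\xi)\asymp|\hat\xi_2|+|\hat\xi_1|^2$. For a nonconstant integer vector $q$, the numbers $\hat q_1,\dots,\hat q_{p-1}$ are the conjugates of a nonzero algebraic integer, so $\prod_{j=1}^{p-1}|\hat q_j|\ge1$.

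If $p\nmid N$, every exact design $z=N\xi$ is nonconstant. Therefore
$$
1\le N^{p-1}|\hat\xi_1|^2|\hat\xi_2|^2\lesssim N^{p-1}L(\xi)^3,
$$
which is the lower bound. For the upper bound, perturb the uniform design by a single harmonic. This shows that the width of $\{\xi:L(\xi)\le t\}$ in direction $q$ is $\gtrsim\max_jt^{\alpha_j}|\hat q_j|$, where $\alpha_j=1/2$ for $j\equiv\pm1$, $\alpha_j=1$ for $j\equiv\pm2$, and $\alpha_j=0$ otherwise. The maximum is at least the geometric mean, which is at least $t^{3/(p-1)}$. Lemma~\ref{lFlat} gives the claim.

By Theorem~\ref{tSafe}, any finite set of candidate points inside the circle can be removed safely for all large $N$, although $\lambda^*$ is a double eigenvalue. The exponent is $4/3$ for the pentagon, and it exceeds the smooth exponent $2$ for $p\ge11$. In contrast, the most even allocation has a loss of order $1/N$ whenever $p\nmid N$. For $p=5$ and $N=1001$, where $N\lambda^*=500.5$, the most even allocation gives $\lambda_1=500$, while $(203,201,198,198,201)$ gives $\lambda_1\approx500.427$.
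\end{example}

\end{document}
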